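# Sparsifying the Bag-of-Paths Potential Distance on Undirected Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The bag-of-paths potential distance interpolates between the resistance distance, which can be approximated on a graph with nearly linearly many edges, and the shortest path distance, which may require quadratic storage. This work studies the space needed in between. Consider a connected, undirected, unweighted graph with $n$ nodes, $m$ edges and unit costs, and an inverse temperature $0<\theta\le1$. We show that a reweighted subgraph with $\tilde O\big((n+n\sqrt{\theta m})/\varepsilon^2\big)$ edges preserves all potential distances within a factor $e^{\pm\varepsilon}$, simultaneously at all inverse temperatures up to $\theta$. Conversely, at accuracy $\varepsilon=1/\log n$, every data structure needs $\Omega(\min\{m,\,n+n\sqrt{\theta m}\})$ bits in the worst case, so the two bounds agree up to logarithmic factors. The construction is based on the probability that a hitting path between two adjacent nodes uses the edge joining them, for which we prove an analogue of Foster's theorem. At a single temperature, the upper bound extends to arbitrary positive affinities and costs, with a size that depends on them.

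## 1. Introduction

### 1.1 General introduction

Many methods of network analysis start from a matrix of distances between nodes. Françoisse, Kivimäki, Mantrach, Rossi and Saerens [1] derived such a matrix from a Gibbs-Boltzmann distribution on paths, in their **bag-of-paths** (BoP) framework. Their **potential distance**, also known as the free energy distance [2], depends on an inverse temperature $\theta$. On an undirected graph it tends to a multiple of the resistance distance as $\theta\to0^+$, and to the shortest path distance as $\theta\to\infty$.

Quadratic storage is listed in [1] among the drawbacks of the framework. The two limits behave very differently in this respect. Resistances can be approximated on a subgraph with nearly linearly many edges [3]. Shortest path distances cannot be approximated within a factor below 3 from $o(n^2)$ bits [4]. The potential distance must therefore lose its compressibility somewhere along the way. We ask *at which temperatures, and how fast, this happens*.

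### 1.2 The size of the potential distance

Consider connected, undirected, unweighted graphs with unit costs, at most $n$ nodes and at most $m$ edges, where $n\le m\le n^2/2$. Let $0<\theta\le1$. We show that the worst-case space needed to store all potential distances with relative error $1/\log n$ is, up to logarithmic factors,

$$
\min\big\{m,\ n+n\sqrt{\theta m}\,\big\}.\tag{1}
$$

The upper bound is attained by a reweighted subgraph, and the lower bound applies to every data structure. There are three regimes.

| Inverse temperature | Worst-case size, up to logarithms |
|---|---|
| $\theta\le1/m$ | $n$, as for the resistance distance |
| $1/m\le\theta\le m/n^2$ | $n\sqrt{\theta m}$ |
| $m/n^2\le\theta\le1$ | $m$, the size of the graph itself |

For dense graphs, the size grows like $n^2\sqrt\theta$ between $\theta=n^{-2}$ and $\theta=1$.

### 1.3 Deriving sparse graphs from hitting paths

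The potential distance is minus the logarithm of a normalized entry of an inverse matrix, and this entry may be exponentially small. Spectral approximation controls such entries only additively, so a different notion of importance of an edge is needed.

The BoP framework supplies one. Draw a hitting path between the two endpoints of an edge, and call **leverage** the probability that the path uses that edge. We prove that the leverage bounds the relative influence of the edge on the distance between *any* two nodes. We also prove that the sum of all leverages is small. Edges of small leverage can then be randomly deleted or doubled, one at a time, until few remain.

### 1.4 Contributions and organization of the paper

For connected undirected graphs, the contributions are the following.

- A Foster-type bound on the sum of the leverages is established (Theorem 1).
- The potential distance is shown to be stable under relative perturbations, with a constant independent of the graph and of the temperature (Lemma 1).
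- A sparsification algorithm is given for positive affinities and costs. For an unweighted graph with unit costs, one output serves all inverse temperatures up to $\theta$ (Theorem 2).
- A lower bound is proved for $\theta\le1$. It matches the upper bound up to logarithms at accuracy $1/\log n$. At constant accuracy $\varepsilon$, a gap of order $\varepsilon$ remains in the exponent (Theorem 3).

Section 2 reviews related work and fixes the notation. Section 3 introduces the leverage, Section 4 the algorithm, and Section 5 the lower bound. Section 6 concludes. The proofs appear in the appendix.

## 2. Related work, background, and notation

### 2.1 Related work

Spectral sparsifiers were introduced by Spielman and Teng [5]. Spielman and Srivastava [3] obtained them by sampling edges according to effective resistances, whose weighted sum is $n-1$ by Foster's theorem [6]. We follow the same general plan. Batson, Spielman and Srivastava [7] reached $O(n/\varepsilon^2)$ edges, and Chu et al. [8] showed that $\tilde O(n/\varepsilon)$ edges suffice for resistances alone. For shortest paths, the corresponding objects are spanners and distance oracles [4].

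The work closest in spirit is that of Kalman and Krauthgamer [9]. They study another interpolating family, the $\ell_p$ flow metrics, for which they generalize Foster's theorem and construct sparsifiers when $p>4/3$. Those metrics are defined by norms, so that row sampling applies. They leave lower bounds for $p\ne2$ open.

Several works consider the matrices appearing below. Durfee et al. [10] preserve their determinant with about $n^{3/2}$ edges. Echave-Sustaeta Rodríguez, Abiad and Röttger [11] sparsify them spectrally, as Gaussian precision matrices. Farfan, Ghadiri and Yang [12] solve their linear systems with entrywise accuracy, using a distance closely related to the potential distance. To our knowledge, no sparsifier with a relative guarantee for all potential distances at a given $\theta>0$ was known.

Two ingredients of our algorithm have precedents. Bravo-Hermsdorff and Gunderson [13] reduce a graph by random deletions and reweightings, followed through rank-one updates. Kyng et al. [14] analyze adaptive resampling with martingales.

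### 2.2 Background and notation

Let $G=(\mathcal V,\mathcal E)$ be a connected, undirected, simple graph with $n\ge2$ nodes. Each edge $f=(u,v)$ has an affinity $a_f>0$ and a finite cost $c_f>0$. The graph is *unweighted with unit costs* if all $a_f=c_f=1$. The matrices $\mathbf A$, $\mathbf C$ and $\mathbf D$ contain the affinities, the costs and the weighted degrees. We write $\mathbf e_i$ for the basis vectors and $\mathbf b_f=\mathbf e_u-\mathbf e_v$.

Logarithms are natural. The constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and $\tilde O$ hides powers of $\log(2n/\varepsilon)$.

As in [1], let $\mathbf W=(\mathbf D^{-1}\mathbf A)\circ\exp[-\theta\mathbf C]$ and $\mathbf Z=(\mathbf I-\mathbf W)^{-1}$. The potential distance is $\Delta_{ij}(\theta)=(\phi(i,j)+\phi(j,i))/2$, where

$$
\phi(i,j)=-\frac1\theta\log\frac{z_{ij}}{z_{jj}}
=-\frac1\theta\log\sum_{\wp\in\mathcal P^{\mathrm h}_{ij}}\tilde\pi^{\mathrm{ref}}(\wp)\,e^{-\theta\tilde c(\wp)}.\tag{2}
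$$

Here $\mathcal P^{\mathrm h}_{ij}$ is the set of hitting paths from $i$ to $j$, and $\tilde c(\wp)$ is the cost of a path. The natural random walk likelihoods $\tilde\pi^{\mathrm{ref}}(\wp)$ sum to one over this set. By Jensen's inequality, $\Delta_{ij}(\theta)$ is non-increasing in $\theta$.

We use two further results of [1]. The limit $\Delta_{ij}(0)$ as $\theta\to0^+$ is half the commute cost. The distance is also graph-geodetic: $\Delta_{ik}=\Delta_{ij}+\Delta_{jk}$ whenever every path from $i$ to $k$ visits $j$.

A **leaky network** is a connected graph with conductances $\gamma_f>0$ on the edges and leaks $x_u\ge0$, not all zero, on the nodes. Its matrix is

$$
\mathbf M=\mathbf L+\mathbf X,\qquad \mathbf L=\sum_f\gamma_f\mathbf b_f\mathbf b_f^{\mathrm T},\qquad \mathbf X=\mathbf{Diag}(x_u).
$$

This matrix is positive definite, and $\mathbf K=\mathbf M^{-1}$ has positive entries $k_{ij}$. We define

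$$
\rho_{ij}=-\log\frac{k_{ij}}{\sqrt{k_{ii}k_{jj}}},\qquad R_f=\mathbf b_f^{\mathrm T}\mathbf K\mathbf b_f,\qquad \Lambda=\sum_ux_u,\qquad\Lambda^*=\frac{\Lambda}{\min_f\gamma_f},
$$

and call $\Lambda^*$ the **leak ratio**. Multiplying $\mathbf M$ by a positive scalar does not change $\rho$.

The BoP model corresponds to

$$
\gamma_f=a_fe^{-\theta c_f},\qquad x_u=\sum_{f\ni u}(a_f-\gamma_f).\tag{3}
$$

Indeed, we then have $\mathbf M=\mathbf D(\mathbf I-\mathbf W)$ and $\mathbf Z=\mathbf K\mathbf D$, so that $\rho_{ij}=\theta\Delta_{ij}(\theta)$. For an unweighted graph with unit costs, $\Lambda^*=2m(e^\theta-1)$, which is at most $4\theta m$ when $\theta\le1$.

## 3. The leverage of an edge

### 3.1 Definition of the leverage

The **leverage** of an edge $f=(u,v)$ of a leaky network is

$$
\lambda_f=\gamma_f\,\frac{k_{uu}k_{vv}-k_{uv}^2}{k_{uv}}.\tag{4}
$$

All leverages are thus obtained from one matrix inversion. Appendix A shows that $\gamma_fR_f\le\lambda_f\le1$, that a bridge has leverage one, and that decreasing the leaks cannot increase a leverage.

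### 3.2 An intuitive interpretation of the $\lambda_f$

In the BoP model, $\lambda_f$ is the probability that a hitting path from $u$ to $v$, drawn from the Gibbs-Boltzmann distribution, uses the edge $f$ (see Appendix A). As $\theta\to0^+$, it becomes the classical product of affinity and effective resistance.

At a fixed $\theta$, effective resistances can miss essential edges. Take $\theta=1$, unit affinities and unit costs. Join two adjacent nodes $u,v$ by $P$ further disjoint paths of length $\lceil10\log P\rceil$, with $P$ large. The edge $(u,v)$ has effective resistance $O(\log^2n/n)$, and $\Delta_{uv}\le1+\log(P+1)$ by (2). Once this edge is deleted, $\Delta_{uv}\ge10\log P$, however the other edges are reweighted.

### 3.3 Some properties of the leverage

The first property limits the number of important edges. It is proved in Appendix B.

**Theorem 1 (a Foster-type bound).** *Consider a leaky network with $n$ nodes, and let $\tau>0$. At most $n\tau$ edges satisfy $\gamma_fR_f>1/\tau$, and the leverages of the other edges sum to at most $2n+2n\Lambda^*/\tau$. In particular,*

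$$
\sum_f\lambda_f\le2n+3n\sqrt{\Lambda^*}.
$$

The next two properties describe how the distance responds to perturbations. They are proved in Appendix C.

**Lemma 1 (stability).** *If every conductance and every leak of a leaky network is multiplied by its own factor in $[e^{-\delta},e^{\delta}]$, then every $\rho_{ij}$ is multiplied by a factor in $[e^{-4\delta},e^{4\delta}]$.*

**Lemma 2 (influence of one edge).** *For every leaky network and every pair $i\ne j$, there are numbers $\zeta_f$ and $\sigma_f$ with*

$$
|\zeta_f|\le\sigma_f\le3\lambda_f,\qquad\sum_f\sigma_f\le4,
$$

*such that the following holds. If $\lambda_f\le1/100$ and $t\in\{-1,+1\}$, then multiplying $\gamma_f$ by $1+t$, with the leaks unchanged, keeps the network connected and changes $\log\rho_{ij}$ by $t\zeta_f+O(\lambda_f\sigma_f)$.*

Neither lemma depends on how far apart $i$ and $j$ are.

## 4. Sparsifying a graph

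### 4.1 Computation of the subgraph

An **$\varepsilon$-sparsifier** of $G$ at $\theta$ is a connected spanning subgraph, with the same costs and new affinities, whose potential distances satisfy

$$
e^{-\varepsilon}\Delta_{ij}(\theta)\le\tilde\Delta_{ij}(\theta)\le e^{\varepsilon}\Delta_{ij}(\theta)\qquad\text{for all }i,j.
$$

Algorithm 1 maintains a multiplier $y_f$ on each edge, and calls an edge *active* if $y_f>0$. Let $\mathbf L_y$ be the Laplacian with conductances $y_f\gamma_f$. Leverages are computed with the *original* leaks $\mathbf X$, so that each step is a rank-one update. The leaks of the reweighted graph, $\tilde x_u=\sum_{f\ni u}y_f(a_f-\gamma_f)$, are controlled by a second term in the score.

---

**Algorithm 1.** Sparsifying a graph for the potential distance.

**Input:** the graph $G$, the inverse temperature $\theta$, and a target number $N$ of edges.

**Output:** a reweighted subgraph with at most $N$ edges.

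1. Compute $\gamma_f$ and $x_u$ from (3), and set all $y_f\leftarrow1$.
2. While the number $r$ of active edges exceeds $N$:
   - Give each active edge $f=(u,v)$ the score
   $$\lambda_f(\mathbf L_y+\mathbf X)+y_f(a_f-\gamma_f)\Big(\frac1{\tilde x_u}+\frac1{\tilde x_v}\Big).$$
   - Draw $f$ uniformly among the $\lceil r/2\rceil$ active edges of lowest score, and draw an independent uniform sign $t$.
   - Set $y_f\leftarrow(1+t)y_f$.
3. Return the active edges, with affinities $y_fa_f$ and costs $c_f$.

---

With the Sherman-Morrison formula, a step takes $O(n^2)$ arithmetic operations. The expected total is therefore $O(mn^2)$.

### 4.2 Some properties of the subgraph

The following result is proved in Appendix D.

**Theorem 2 (upper bound).** *There is an absolute constant $C$ with the following property. Let $G$ be connected and undirected, with positive affinities and costs. Let $\theta>0$, $0<\varepsilon<1$ and $\ell=\log(2n/\varepsilon)$, and let $\Lambda^*$ be the leak ratio of the network (3). Run Algorithm 1 with*

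$$
N=\left\lceil C\left(\frac{n\ell}{\varepsilon^2}+\frac{n\sqrt{\Lambda^*\ell}}{\varepsilon}\right)\right\rceil.\tag{5}
$$

*With probability at least $1/2$, both statements below hold.*

*(a) The output is an $\varepsilon$-sparsifier at $\theta$.*

*(b) If $G$ is unweighted with unit costs, the output is an $\varepsilon$-sparsifier at every $\theta'\in(0,\theta]$, and it can be stored with $O(\log n)$ bits per edge.*

As the output never has more than $m$ edges, this gives the upper bound in (1).

### 4.3 Relationships with two other distances

The **surprisal distance** of [1] equals $\theta\Delta_{ij}+\log\mathcal Z_{\mathrm h}$ for $i\neq j$, where $\mathcal Z_{\mathrm h}>1$ is the partition function of hitting paths. Storing this one additional number therefore gives the same accuracy for the surprisal distance at $\theta$.

Chebotarev's **logarithmic forest distance** [15] with parameter $\alpha>0$ is a constant multiple of $\rho_{ij}$ for the matrix $\mathbf L+\mathbf I/\alpha$. Its leaks do not depend on the edges, so the second term of the score can be dropped, and Appendix D.1–D.2 apply without other change. For a connected unweighted graph, $\Lambda^*=n/\alpha$. Hence $\tilde O\big((n+n^{3/2}/\sqrt\alpha)/\varepsilon^2\big)$ edges preserve this distance within $e^{\pm\varepsilon}$.

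## 5. A lower bound for every data structure

An **$\varepsilon$-sketch** for a class of graphs assigns to each graph a bit string from which all $\Delta_{ij}(\theta)$ can be recovered within a factor $e^{\pm\varepsilon}$. No restriction is placed on the decoding time.

**Theorem 3 (lower bound).** *Let $n$ be sufficiently large, $n\le m\le n^2/2$, $0<\theta\le1$ and $0<\varepsilon\le1/10$. Put*

$$
B=\min\{m/n,\ \sqrt{\theta m}\}.
$$

*Consider the class of connected, undirected, unweighted graphs with unit costs, at most $n$ nodes and at most $m$ edges.*

*(a) Every $\varepsilon$-sketch for this class uses $\Omega(n+nB^{1-6\varepsilon})$ bits on some graph.*

*(b) For some graph of the class, every connected undirected graph on the same nodes that reproduces its distances at $\theta$ within $e^{\pm\varepsilon}$ has $\Omega(n+nB^{1-6\varepsilon}/\log n)$ edges. This holds whatever affinities and costs the second graph uses.*

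If $\varepsilon\le1/\log n$, then $B^{6\varepsilon}\le e^6$, and part (a) gives the lower bound in (1).

The proof, in Appendix E, also explains the square root. Attach a sparse core, whose nodes have degree about $h$, to a dense part containing a constant fraction of the edges. An edge of the core contributes about $1/h^2$ to the corresponding entry of $\mathbf K$. Detours through the dense part contribute about $1/(\theta m)$. The individual edges of the core thus remain visible until $h$ reaches $\sqrt{\theta m}$.

## 6. Conclusion and further work

For unweighted undirected graphs with unit costs and $\theta\le1$, this work determined the worst-case size of the potential distance at accuracy $1/\log n$, up to logarithmic factors. The size moves from $n$ to $m$ as the square root of the inverse temperature. The main tool is the probability that a hitting path uses an edge, which takes over the role of the effective resistance.

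Two questions remain. First, Theorems 2 and 3 do not determine the exact exponent at constant accuracy, or for large distortion. Second, our results concern space, and Algorithm 1 is slow. It would be useful to know whether such a subgraph can be found in nearly linear time, possibly with the entrywise solvers of [12].

## Appendix A. Elementary properties of the leverage

Split the nodes into a nonempty set $\mathcal B$ and its complement $\mathcal R$. Block inversion gives

$$
\mathbf K=\mathbf K^0+\mathbf H\mathbf K_{\mathcal{BB}}\mathbf H^{\mathrm T},\qquad
\mathbf K_{\mathcal{BB}}^{-1}=\mathbf M_{\mathcal{BB}}-\mathbf M_{\mathcal{BR}}\mathbf M_{\mathcal{RR}}^{-1}\mathbf M_{\mathcal{RB}}.\tag{A.1}
$$

Here $\mathbf K^0$ is $\mathbf M_{\mathcal{RR}}^{-1}$ padded with zeros. The rows of $\mathbf H$ form the identity on $\mathcal B$ and $-\mathbf M_{\mathcal{RR}}^{-1}\mathbf M_{\mathcal{RB}}$ on $\mathcal R$.

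The Neumann series shows that $\mathbf M_{\mathcal{RR}}^{-1}$ is nonnegative, and that its entries do not decrease when the leaks decrease. Thus $\mathbf K^0$ and $\mathbf H$ are nonnegative. Since $\mathbf M$ has nonnegative row sums, each row of $\mathbf H$ sums to at most one. Taking $\mathcal B=\{u\}$ shows that $k_{uv}\le k_{uu}$.

Now take $\mathcal B=\{u,v\}$ for an edge $f=(u,v)$. The off-diagonal entry of the second identity in (A.1) gives

$$
\lambda_f=\frac{\gamma_f}{\hat\gamma_f},\qquad \hat\gamma_f=\gamma_f+\mathbf M_{u\mathcal R}\mathbf M_{\mathcal{RR}}^{-1}\mathbf M_{\mathcal Rv}.\tag{A.2}
$$

The last term is nonnegative and vanishes for a bridge. It does not decrease when the leaks decrease. Hence $\lambda_f\le1$, bridges have leverage one, and decreasing the leaks cannot increase $\lambda_f$.

Put $s_u=k_{uu}-k_{uv}\ge0$ and $s_v=k_{vv}-k_{uv}\ge0$. Then $R_f=s_u+s_v$, and (4) becomes

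$$
\frac{\lambda_f}{\gamma_f}=\frac1{\hat\gamma_f}=s_u+s_v+\frac{s_us_v}{k_{uv}}.\tag{A.3}
$$

In particular, $\lambda_f\ge\gamma_fR_f$.

Finally, consider the BoP model. Expanding (A.2) shows that $\hat\gamma_f/d_u$ is the total weight $\tilde\pi^{\mathrm{ref}}e^{-\theta\tilde c}$ of the paths from $u$ to $v$ with no intermediate visit to either node. The direct step has weight $\gamma_f/d_u$. Splitting a hitting path at its last visit to $u$ yields the interpretation of Section 3.2.

## Appendix B. Proof of the Foster-type bound

First, $\sum_f\gamma_fR_f=\operatorname{tr}(\mathbf L\mathbf K)=n-\operatorname{tr}(\mathbf X\mathbf K)\le n$. This bounds the number of edges with $\gamma_fR_f>1/\tau$.

Next, fix a node $u$ and let $\mathbf g=\mathbf K\mathbf e_u$. We use the classical device of dividing an equation by its positive solution. Dividing row $a$ of $\mathbf M\mathbf g=\mathbf e_u$ by $g_a$ and summing over $a$ gives

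$$
\frac1{k_{uu}}=\Lambda-\sum_{f=(a,b)}\gamma_f\frac{(g_a-g_b)^2}{g_ag_b}.
$$

Keeping only the edges incident to $u$, we obtain

$$
\sum_{f=(u,v)\ni u}\gamma_f\frac{(k_{uu}-k_{uv})^2}{k_{uv}}\le\Lambda k_{uu}.\tag{B.1}
$$

Consider now an edge with $\gamma_fR_f\le1/\tau$, and name its endpoints so that $s_u\ge s_v$. There are two cases.

- If $s_u\le k_{uv}$, then (A.3) gives $\lambda_f\le2\gamma_fR_f$.
- If $s_u>k_{uv}$, then (A.3) gives $\lambda_f\le\gamma_fR_f+\gamma_fs_u^2/k_{uv}$. We charge the last term to $u$, and note that
$$k_{uu}<2s_u\le2R_f\le\frac{2}{\tau\min_{f'}\gamma_{f'}}.$$

By (B.1), each node receives a total charge of at most $2\Lambda^*/\tau$. The uncharged terms sum to at most $2n$. This proves the first statement.

For the second, bound the leverage of each exceptional edge by one and take $\tau=\sqrt{2\Lambda^*}$. ∎

## Appendix C. Sensitivity of the potential distance

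Fix $i\ne j$, and write $\rho=\rho_{ij}$ and $S=e^{-\rho}\in(0,1)$. In this appendix, the leak at $u$ is treated as an additional element $f$, with $\gamma_f=x_u$ and $\mathbf b_f=\mathbf e_u$. Then $\mathbf M=\sum_f\gamma_f\mathbf b_f\mathbf b_f^{\mathrm T}$.

Let $\mathbf p=\mathbf K\mathbf e_i/\sqrt{k_{ii}}$ and $\mathbf q=\mathbf K\mathbf e_j/\sqrt{k_{jj}}$. These are positive vectors, with $\mathbf p^{\mathrm T}\mathbf M\mathbf p=\mathbf q^{\mathrm T}\mathbf M\mathbf q=1$ and $\mathbf p^{\mathrm T}\mathbf M\mathbf q=S$. Define

$$
\alpha_f=\sqrt{\gamma_f}\,\mathbf b_f^{\mathrm T}\mathbf p,\qquad
\beta_f=\sqrt{\gamma_f}\,\mathbf b_f^{\mathrm T}\mathbf q,\qquad
\mu_f=\frac{\alpha_f^2+\beta_f^2-2S\alpha_f\beta_f}{1-S^2},\qquad
\nu_f=\frac{\alpha_f\beta_f}{S}.
$$

Summing over all elements gives $\sum_f\mu_f=2$ and $\sum_f\nu_f=1$.

### C.1 Bounds for one edge

Let $f=(u,v)$ be an edge. In the inner product defined by $\mathbf M$, the number $\mu_f$ is the squared norm of the projection of $\sqrt{\gamma_f}\,\mathbf K\mathbf b_f$ onto the span of $\mathbf p$ and $\mathbf q$. Therefore

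$$
0\le\mu_f\le\gamma_fR_f\le\lambda_f.\tag{C.1}
$$

The inequality $\mu_f\ge0$ holds for leaks in the same way.

Apply (A.1) with $\mathcal B=\{u,v\}$. For every node $i'$, we have $\mathbf b_f^{\mathrm T}\mathbf K\mathbf e_{i'}=H_{i'u}s_u-H_{i'v}s_v$. Moreover, (A.3) implies

$$
s_as_b\le k_{ab}/\hat\gamma_f\qquad\text{for all }a,b\in\mathcal B.
$$

For $a\ne b$ this is immediate. For $a=b$ it follows from $s_a\le k_{aa}$ and $s_a\le1/\hat\gamma_f$. Since $\mathbf H$ and $\mathbf K^0$ are nonnegative,

$$
\big|(\mathbf b_f^{\mathrm T}\mathbf K\mathbf e_i)(\mathbf b_f^{\mathrm T}\mathbf K\mathbf e_j)\big|
\le\frac{[\mathbf H\mathbf K_{\mathcal{BB}}\mathbf H^{\mathrm T}]_{ij}}{\hat\gamma_f}\le\frac{k_{ij}}{\hat\gamma_f}.
$$

Multiplying by $\gamma_f/k_{ij}$ gives

$$
|\nu_f|\le\lambda_f.\tag{C.2}
$$

### C.2 A bound for all elements together

We show that

$$
\sum_f|\nu_f|\le1+\rho.\tag{C.3}
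$$

For an edge $f=(u,v)$, define the antisymmetric flow $J_{uv}=\gamma_f(p_uq_v-p_vq_u)$. Its divergence at $u$ is $q_u(\mathbf M\mathbf p)_u-p_u(\mathbf M\mathbf q)_u$. This equals $S$ at $i$, $-S$ at $j$, and zero elsewhere.

Put $\psi_u=\log(p_u/q_u)$, so that $\psi_i=\rho$ and $\psi_j=-\rho$. Summation by parts gives

$$
\sum_{f=(u,v)}J_{uv}(\psi_u-\psi_v)=2S\rho,
$$

and every term on the left is nonnegative.

Leaks have $\nu_f\ge0$. If an edge has $\nu_f<0$, name its endpoints so that $p_u>p_v$ and $q_u<q_v$, and let $z=\psi_u-\psi_v>0$. The ratios $p_v/p_u$ and $q_u/q_v$ have product $e^{-z}$. By the arithmetic-geometric mean inequality,

$$
S|\nu_f|=\gamma_fp_uq_v\Big(1-\frac{p_v}{p_u}\Big)\Big(1-\frac{q_u}{q_v}\Big)
\le\gamma_fp_uq_v(1-e^{-z/2})^2=J_{uv}\tanh\frac z4\le\frac{J_{uv}z}{4}.
$$

The negative $\nu_f$ thus have total absolute value at most $\rho/2$. As $\sum_f\nu_f=1$, inequality (C.3) follows.

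### C.3 Proof of Lemmas 1 and 2

Multiply $\gamma_f$ by $1+t$, and put $\hat t=t/(1+t\gamma_fR_f)$. By the Sherman-Morrison formula, $k_{ii}$, $k_{jj}$ and $k_{ij}$ are multiplied by $1-\hat t\alpha_f^2$, $1-\hat t\beta_f^2$ and $1-\hat t\nu_f$, respectively. Consequently, the quantity

$$
Q=e^{2\rho}-1=\frac{k_{ii}k_{jj}-k_{ij}^2}{k_{ij}^2}
\quad\text{is multiplied by}\quad
\frac{1-\hat t\mu_f}{(1-\hat t\nu_f)^2}.\tag{C.4}
$$

We have $\log\rho=F(\log Q)$, where $F(w)=\log\big(\tfrac12\log(1+e^w)\big)$. At $w=\log Q$,

$$
F'=\frac{1-e^{-2\rho}}{2\rho}\le\frac1{1+\rho},\qquad
\Big|\frac{F''}{F'}\Big|=\Big|\frac1{1+Q}-F'\Big|\le1.\tag{C.5}
$$

The first inequality is equivalent to $\tanh\rho\le\rho$. Define

$$
\zeta_f=F'(\log Q)\,(2\nu_f-\mu_f),\qquad\sigma_f=F'(\log Q)\,(\mu_f+2|\nu_f|).
$$

By (C.3) and (C.5), $\sum_f\sigma_f\le(4+2\rho)/(1+\rho)\le4$. For an edge, (C.1) and (C.2) give $\sigma_f\le3\lambda_f$.

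Differentiating (C.4) at $t=0$ shows that $\partial\log\rho/\partial\log\gamma_f=\zeta_f$. These derivatives have total absolute value at most 4 in every leaky network. Integrating along a segment in the variables $\log\gamma_f$ proves Lemma 1.

For Lemma 2, let $\lambda_f\le1/100$ and $t=\pm1$. The edge is not a bridge, and $\hat t=t+O(\lambda_f)$. By (C.1), (C.2) and (C.4), $\log Q$ changes by

$$
\chi=t(2\nu_f-\mu_f)+O\big(\lambda_f(\mu_f+2|\nu_f|)\big).
$$

In particular, $|\chi|=O(\mu_f+2|\nu_f|)=O(\lambda_f)$. The second bound in (C.5) holds for every $w$, so $\log\rho$ changes by $F'(\log Q)(\chi+O(\chi^2))$. This equals $t\zeta_f+O(\lambda_f\sigma_f)$. ∎

## Appendix D. Proof of the upper bound

We may assume $m>N$, since otherwise the algorithm returns $G$.

### D.1 The selected edges have small scores

Suppose that the current graph is connected and has $r>N$ edges. Active multipliers are at least one, so $\mathbf L_y+\mathbf X$ has leak ratio at most $\Lambda^*$. The second terms of the scores sum to $n$.

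Apply Theorem 1 with $\tau=r/(4n)$. Apart from at most $r/4$ edges, the scores sum to at most $3n+8n^2\Lambda^*/r$. At most $r/4$ of these scores exceed

$$
\eta_r=\frac{12n}r+\frac{32n^2\Lambda^*}{r^2}.
$$

Every edge that can be selected therefore has score at most $\eta_r$. By (5),

$$
\eta_r\le\eta_N\le\frac{44\,\varepsilon^2}{C\ell},
$$

which is below $1/100$ for large $C$. No bridge is selected, so the graph remains connected by induction.

### D.2 Accumulation of the errors

Let $Y$ be one of the following statistics of the current state:

- $Y=\log\rho_{ij}(\mathbf L_y+\omega\mathbf X)$, for fixed $i\ne j$ and fixed $\omega\in(0,1]$;
- $Y=\log\tilde x_u$, for a fixed node $u$.

In both cases, a step changes $Y$ by

$$
\xi=t\zeta_f+O(\eta_r\sigma_f),
$$

where $|\zeta_f|\le\sigma_f\le3\eta_r$ on selectable edges and $\sum_f\sigma_f\le4$. In the first case this is Lemma 2, because replacing $\mathbf X$ by $\omega\mathbf X$ cannot increase a leverage. In the second case, take $\zeta_f=\sigma_f=y_f(a_f-\gamma_f)/\tilde x_u$ for $f\ni u$, and zero otherwise.

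The edge is uniform among at least $r/2$ edges, and the sign is independent of it. Conditionally on the past, therefore,

$$
|\xi|=O(\eta_N),\qquad|\mathbb E\xi|=O(\eta_r/r),\qquad\mathbb E\xi^2=O(\eta_r/r).\tag{D.1}
$$

On average, two steps are made at each value of $r$. The sum of $r^{-2}$ over all steps thus has expectation at most $2/N$. Let $\mathcal A$ be the event that this sum is at most $8/N$, so that $\mathrm P(\mathcal A)\ge3/4$. Since $r\eta_r\le N\eta_N$, the sum of $\eta_r/r$ over all steps is at most $8\eta_N$ on $\mathcal A$. On this event, the total drift and the total conditional variance of $Y$ are both $O(\eta_N)$.

We use Freedman's inequality [16]. Consider a martingale starting at zero, with increments bounded by $b$ in absolute value. The probability that it ever reaches absolute value $a$ while its accumulated conditional variance is at most $V$ is at most

$$
2\exp\Big[-\frac{a^2}{2(ab+V)}\Big].
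$$

Apply this to $\sum(\xi-\mathbb E\xi)$ with $a=\varepsilon/20$. For large $C$, the drift on $\mathcal A$ is also at most $\varepsilon/20$. Hence, for $C$ large enough,

$$
\mathrm P\big(\mathcal A\text{ and }|Y_{\mathrm{final}}-Y_{\mathrm{initial}}|>\varepsilon/10\big)
\le2e^{-\Omega(\varepsilon^2/\eta_N)}\le p_0,\qquad p_0=\Big(\frac{\varepsilon}{2n}\Big)^{10}.\tag{D.2}
$$

### D.3 A single temperature

Let $\mathcal A'$ be the event that $\mathcal A$ holds and that $|\log(\tilde x_u/x_u)|\le\varepsilon/10$ for all $u$ at termination. By (D.2), $\mathrm P(\mathcal A')\ge3/4-np_0$.

On $\mathcal A'$, Lemma 1 shows that replacing $\mathbf X$ by $\tilde{\mathbf X}=\mathbf{Diag}(\tilde x_u)$ changes each $\log\rho_{ij}$ by at most $4\varepsilon/10$. Thus, for each fixed pair and each fixed $\omega\in(0,1]$,

$$
\mathrm P\left(\mathcal A'\text{ and }\left|\log\frac{\rho_{ij}(\mathbf L_y+\omega\tilde{\mathbf X})}{\rho_{ij}(\mathbf L+\omega\mathbf X)}\right|>\frac\varepsilon2\right)\le p_0.\tag{D.3}
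$$

The network (3) of the output is $\mathbf L_y+\tilde{\mathbf X}$. A union bound over the pairs, with $\omega=1$, proves part (a).

### D.4 All inverse temperatures up to $\theta$

Let $G$ be unweighted with unit costs, and let $0<\theta'\le\theta$. Put $\omega=(e^{\theta'}-1)/(e^\theta-1)$. At $\theta'$, the matrices of $G$ and of the output are positive multiples of $\mathbf L+\omega\mathbf X$ and $\mathbf L_y+\omega\tilde{\mathbf X}$. So (D.3) applies to the ratio $\tilde\Delta_{ij}(\theta')/\Delta_{ij}(\theta')$. By Fatou's lemma, it also applies to the limiting ratio at $\theta'=0$.

For $i\neq j$, the function $\Delta_{ij}$ is continuous and non-increasing on $[0,\theta]$. It is at least 1 by (2). Its value at zero is half the commute time, which is $m$ times the effective resistance [17] and hence at most $n^3$.

For each pair, we can therefore choose at most $2+6\varepsilon^{-1}\log n$ points, including $0$ and $\theta$, such that $\Delta_{ij}$ varies by a factor at most $e^{\varepsilon/2}$ between consecutive points. These points do not depend on the random choices. With probability at least

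$$
\tfrac34-\big(n+n^2(2+6\varepsilon^{-1}\log n)\big)p_0\ge\tfrac12,
$$

the event $\mathcal A'$ holds and all ratios at these points lie in $[e^{-\varepsilon/2},e^{\varepsilon/2}]$. The function $\tilde\Delta_{ij}$ is also non-increasing, so the ratio lies in $[e^{-\varepsilon},e^{\varepsilon}]$ throughout $[0,\theta]$.

Finally, on $\mathcal A'$ each weighted degree grows by a factor at most $e^{\varepsilon/10}$. Every active multiplier is then a power of two not exceeding $2n$, which gives the storage bound. ∎

## Appendix E. Proof of the lower bound

Put $\kappa=e^\theta-1\ge\theta$. After rescaling, we may take unit conductances and leaks $\kappa d_u$. Then $\mathbf M=e^\theta\mathbf D-\mathbf A$.

### E.1 The linear term

Take two adjacent centres $u,v$, and attach each other node to one of them. For a bridge, eliminating all nodes except its endpoints in (A.1) gives $e^{2\rho}=(1+x')(1+x'')$, where $x'$ and $x''$ are the effective leaks of its two sides.

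Let $x',x''\ge\kappa$ be these leaks for the central edge. For a leaf $i$ attached to $u$, the two leaks are $\kappa$ and

$$
x'-\frac{\kappa}{1+\kappa}+\frac{x''}{1+x''}\le x'+x''.
$$

Hence $e^{2\rho_{iu}}\le(1+\kappa)(1+x'+x'')\le e^{4\rho_{uv}}$. By the graph-geodetic property,

$$
\rho_{iv}=\rho_{iu}+\rho_{uv}\ge\tfrac32\rho_{iu}.
$$

As $3/2>e^{2\varepsilon}$, a sketch reveals the centre of every leaf. There are $2^{n-2}$ such graphs, so $\Omega(n)$ bits are needed. In part (b), connectivity requires $n-1$ edges.

### E.2 The construction

Let $\Gamma=600B^{3\varepsilon}$. If $B<2\Gamma^2$, then $B^{1-6\varepsilon}=O(1)$ and E.1 suffices. Otherwise $B>1$ and $\Gamma\ge600$, and we set

$$
n_0=\lfloor n/8\rfloor,\qquad n_1=\lfloor m/n\rfloor,\qquad h=\lfloor B/\Gamma\rfloor,\qquad\delta=\lfloor h/\Gamma\rfloor.
$$

Then $h\le n_1$ and $B/(4\Gamma^2)\le\delta\le n_0$.

Take disjoint sets $\mathcal U,\mathcal U',\mathcal Y$ of size $n_0$, and a further set $\mathcal T$ of size $n_1$. Choose $\mathcal B\subset\mathcal T$ of size $h$. We call $\mathcal U\cup\mathcal U'$ the *core*. The edges are:

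- all pairs between $\mathcal T$ and $\mathcal Y$;
- all pairs between $\mathcal B$ and the core;
- an arbitrary subset of a fixed $\delta$-regular bipartite graph between $\mathcal U$ and $\mathcal U'$.

This defines $2^{n_0\delta}$ connected graphs, each with at most $n$ nodes and $m$ edges. Moreover, $n_0\delta=\Omega(nB^{1-6\varepsilon})$.

### E.3 The distances reveal the core

Apply (A.1) to the set $\mathcal B$. By symmetry, the row of $\mathbf H$ indexed by a core node is constant, and its sum is at most one. Let $\boldsymbol\pi$ be the uniform probability vector on $\mathcal B$. For core nodes $u,v$, we then have

$$
k_{uv}\le k^0_{uv}+\boldsymbol\pi^{\mathrm T}\mathbf K\boldsymbol\pi.
$$

To bound the second term, let $\mathbf g$ be any vector, with averages $\bar g_{\mathcal B}$ on $\mathcal B$ and $\bar g_{\mathcal Y}$ on $\mathcal Y$. Keeping only the edges between these sets and the leaks of $\mathcal Y$ gives

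$$
\mathbf g^{\mathrm T}\mathbf M\mathbf g\ge hn_0(\bar g_{\mathcal B}-\bar g_{\mathcal Y})^2+\kappa n_1n_0\,\bar g_{\mathcal Y}^2.
$$

We have $hn_0\ge hB/8\ge\Gamma h^2/8$ and $\kappa n_1n_0\ge\theta m/32\ge\Gamma^2h^2/32$. The Cauchy-Schwarz inequality thus yields

$$
\boldsymbol\pi^{\mathrm T}\mathbf K\boldsymbol\pi=\max_{\mathbf g\ne0}\frac{\bar g_{\mathcal B}^2}{\mathbf g^{\mathrm T}\mathbf M\mathbf g}
\le\frac1{hn_0}+\frac1{\kappa n_1n_0}\le\frac9{\Gamma h^2}.
$$

For the first term, note that removing $\mathcal B$ disconnects the core from the rest. The diagonal entries of $\mathbf M$ on the core lie in $[h,3h]$. Within the core, at most $\delta^{l-1}$ walks of length $l\ge1$ join two given nodes. Walks of length at least two therefore contribute to $k^0_{uv}$ at most

$$
\sum_{l\ge2}\frac{\delta^{l-1}}{h^{l+1}}\le\frac2{\Gamma h^2}.
$$

The first terms of the Neumann series of $\mathbf M^{-1}$ give the corresponding lower bounds. Altogether, for distinct core nodes,

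$$
\frac1{3h}\le k_{uu}\le\frac2h,\qquad
k_{uv}\ge\frac1{9h^2}\ \text{ if adjacent},\qquad
k_{uv}\le\frac{11}{\Gamma h^2}\ \text{ otherwise}.
$$

Adjacent core nodes thus have $\rho_{uv}\le\log(18h)$, and non-adjacent ones have $\rho_{uv}\ge\log(\Gamma h/33)$. Since $18h\le B$ and $e^{2\varepsilon}\le1+3\varepsilon$,

$$
\log\frac{\Gamma h}{33}>\log(18h)+3\varepsilon\log B\ge e^{2\varepsilon}\log(18h).
$$

Fix a threshold $\bar\rho$ strictly between $e^{\varepsilon}\log(18h)$ and $e^{-\varepsilon}\log(\Gamma h/33)$. Comparing the estimates of $\rho_{uv}$ with $\bar\rho$ recovers all the edges of the core. The $2^{n_0\delta}$ graphs therefore have distinct sketches, which proves part (a).

### E.4 From bits to edges

Suppose that each of these graphs is approximated by a graph with at most $N$ edges. There are at most $n^{2N}$ choices of $N$ node pairs containing its edges. For each choice, its matrix $\tilde{\mathbf M}$ is described by at most $N+n$ real variables.

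The comparison of $\tilde\rho_{uv}$ with $\bar\rho$ is decided by the nonzero sign of

$$
(\operatorname{adj}\tilde{\mathbf M})_{uv}^2-e^{-2\bar\rho}(\operatorname{adj}\tilde{\mathbf M})_{uu}(\operatorname{adj}\tilde{\mathbf M})_{vv},
$$

which is a polynomial of degree at most $2n$ in these variables.

Warren's theorem [18] states that $s$ real polynomials of degree at most $d$ in $k\le s$ variables have at most $(4eds/k)^k$ sign patterns without zeros. So either $N+n>n_0\delta$, or

$$
2^{n_0\delta}\le n^{2N}(8en^3)^{N+n}.
$$

In both cases, $N+n=\Omega(n_0\delta/\log n)$. Connectivity gives $N\ge3n_0-1=\Omega(n)$, and part (b) follows. ∎

## References

[1] K. Françoisse, I. Kivimäki, A. Mantrach, F. Rossi, and M. Saerens. A bag-of-paths framework for network data analysis. arXiv:1302.6766.

[2] I. Kivimäki, M. Shimbo, and M. Saerens. Developments in the theory of randomized shortest paths with a comparison of graph node distances. *Physica A*, 393:600–616, 2014.

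[3] D. Spielman and N. Srivastava. Graph sparsification by effective resistances. *SIAM Journal on Computing*, 40(6):1913–1926, 2011.

[4] M. Thorup and U. Zwick. Approximate distance oracles. *Journal of the ACM*, 52(1):1–24, 2005.

[5] D. Spielman and S.-H. Teng. Spectral sparsification of graphs. *SIAM Journal on Computing*, 40(4):981–1025, 2011.

[6] R. M. Foster. The average impedance of an electrical network. In *Contributions to Applied Mechanics (Reissner Anniversary Volume)*, pages 333–340, 1949.

[7] J. Batson, D. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 41(6):1704–1721, 2012.

[8] T. Chu, Y. Gao, R. Peng, S. Sachdeva, S. Sawlani, and J. Wang. Graph sparsification, spectral sketches, and faster resistance computation, via short cycle decompositions. arXiv:1805.12051.

[9] L. Kalman and R. Krauthgamer. Flow metrics on graphs. arXiv:2112.06916.

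[10] D. Durfee, J. Peebles, R. Peng, and A. Rao. Determinant-preserving sparsification of SDDM matrices with applications to counting and sampling spanning trees. arXiv:1705.00985.

[11] I. Echave-Sustaeta Rodríguez, A. Abiad, and F. Röttger. Learning Gaussian graphical models under total positivity via spectral graph sparsification. arXiv:2605.17154.

[12] A. Farfan, M. Ghadiri, and J. Yang. Entrywise approximate solutions for SDDM systems in almost-linear time. arXiv:2511.16570.

[13] G. Bravo-Hermsdorff and L. Gunderson. A unifying framework for spectrum-preserving graph sparsification and coarsening. arXiv:1902.09702.

[14] R. Kyng, J. Pachocki, R. Peng, and S. Sachdeva. A framework for analyzing resparsification algorithms. In *Proceedings of SODA*, 2017.

[15] P. Chebotarev. A class of graph-geodetic distances generalizing the shortest-path and the resistance distances. *Discrete Applied Mathematics*, 159(5):295–302, 2011.

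[16] D. Freedman. On tail probabilities for martingales. *Annals of Probability*, 3(1):100–118, 1975.

[17] A. Chandra, P. Raghavan, W. Ruzzo, R. Smolensky, and P. Tiwari. The electrical resistance of a graph captures its commute and cover times. In *Proceedings of STOC*, pages 574–586, 1989.

[18] H. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, 133:167–178, 1968.
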